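# Solving Strongly Regular Multi-Follower Games by Transposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a leader whose followers play a possibly nonmonotone Nash game, with smooth costs and arbitrary fixed compact convex strategy sets. We prove that strong regularity of an affine variational inequality over any closed convex set is preserved when its matrix is transposed. For strongly convex followers, it follows that an equilibrium is strongly regular if and only if the value function constraints satisfy a quantitative constraint qualification that is stable under linear perturbations of the costs. Near such an equilibrium, KKT points of the value function reformulation with small tolerances are approximately stationary for the exact game, in a sense that allows small perturbations of the costs. Finally, given one point of a uniformly strongly regular branch of equilibria, a randomized method reaches expected $(\delta,\gamma)$-Goldstein stationarity for the unperturbed game. It uses $O(\delta^{-1}\gamma^{-3})$ gradients, Jacobian-vector products and projections, up to a factor logarithmic in the accuracy and the dimension.

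**Keywords:** single-leader multi-follower game, value function, strong regularity, constraint qualification, Goldstein stationarity

**Mathematics Subject Classification:** 90C33, 90C31, 49J53, 91A65

## 1 Introduction

We study hierarchical problems in which a leader selects $x\in\mathbb R^p$ and $N$ followers answer with a Nash equilibrium $y\in\mathbb R^n$. In the standard optimistic model, the leader minimizes a cost over all such pairs. Lampariello, Sagratella, Sasso and Stein [15] replace the equilibrium condition with $N$ value function constraints, which allow follower $\nu$ a regret $\varepsilon_\nu$. They treat the resulting problem by a Sequential Convex Approximation (SCA) method that computes only one equilibrium.

Their analysis leaves two questions open. The first concerns the Mangasarian-Fromovitz Constraint Qualification (MFCQ), which is needed to reach KKT points. With positive tolerances it always holds for one follower, but it can fail for two [15, Example 6.2]. Which property of the game governs it? The second question is what a KKT point of the relaxed problem says about the exact one.

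We answer both near equilibria that are strongly regular in the sense of Robinson [20], that is, locally unique and Lipschitz stable. This is the usual hypothesis of implicit programming [18]. It requires neither monotonicity nor strict complementarity.

The starting observation is that the gradient of a regret involves the *transpose* of the Jacobian of the game. The multiplier conditions therefore compare two equilibria of a second game, in which the direction of every interaction is reversed. We need this transposed game to inherit strong regularity.

For polyhedral sets, that follows from the determinantal criterion of [21]; see also [7]. General convex sets behave differently. For instance, Ma and Sun [17] show that the Aubin property implies strong regularity over $C^2$-cone reducible sets, but not over all convex sets. We use a merit function in place of determinants. The link between transposition and stationary points of merit functions goes back to the row and column sufficient matrices of Cottle, Pang and Venkateswaran [4]. Sufficient conditions for gradient inequalities of gap functions are given in [16].

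Our results for games assume that the followers' pseudo-gradient has a Lipschitz Jacobian, which is more smoothness than [15] requires. They are as follows.

- Strong regularity is invariant under transposition over every closed convex set (Theorem 3.4). Moreover, differences of equilibria of the transposed game are averages of adjoint sensitivities of the original linearized game (Proposition 3.5).

- For strongly convex followers, strong regularity is equivalent to a stable, quantitative MFCQ (Theorem 4.2). For definable data, the MFCQ at small tolerances is known without a modulus [2]. We impose no structure on the strategy sets.

- In the same setting, KKT points near a strongly regular equilibrium are approximately stationary for the exact game, provided gradients may be averaged over small perturbations of the followers' costs (Theorem 5.1). Under its convexity assumptions, the method of [15] finds such points along a regular branch in a number of iterations independent of $p$ and $n$ (Theorem 5.3). The perturbations cannot be omitted (Example 5.4). Limiting stationarity of related bilevel reformulations is studied in [1].

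- Along a uniformly regular branch, a randomized method attains Goldstein stationarity for the unperturbed game, with only logarithmic dependence on the dimension (Theorem 6.2).

Earlier bounds for nonsmooth implicit objectives of equilibrium constrained problems grow polynomially with the dimension [5, 9]. For one strongly convex follower with linear constraints, Kornowski et al. [14] obtain $\tilde O(p\delta^{-1}\gamma^{-3})$, or $\tilde O(\delta^{-1}\gamma^{-4})$ given exact dual solutions, and they ask about general convex constraints. Their constraints may depend on $x$, and they need less smoothness than we do. Ho et al. [12] use a locally strongly monotone auxiliary game to treat unconstrained and equality constrained followers.

## 2 The game: definitions and regular equilibria

Let $X\subset\mathbb R^p$ and $Y_\nu\subset\mathbb R^{n_\nu}$ be nonempty, compact and convex, and put $Y=\prod_\nu Y_\nu\subset\mathbb R^n$. The leader's cost $F$ is $C^1$. The cost $\theta_\nu(x,y^\nu,y^{-\nu})$ of follower $\nu$ is $C^2$ and convex in $y^\nu$.

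For $\xi\in\mathbb R^n$, the *tilted game* has costs $\theta_\nu-(\xi^\nu)^\top y^\nu$. With $G=(G_\nu)_\nu=(\nabla_{y^\nu}\theta_\nu)_\nu$, its equilibrium set is
$$E(x,\xi)=\{y\in Y\mid \xi\in G(x,y)+N_Y(y)\}.$$
Let $\varphi_\nu(x,y^{-\nu};\xi)$ be the optimal value of follower $\nu$, and define the regrets
$$r_\nu(x,y;\xi)=\theta_\nu(x,y)-(\xi^\nu)^\top y^\nu-\varphi_\nu(x,y^{-\nu};\xi),\qquad R=\sum_\nu r_\nu .$$
We omit $\xi$ when it is zero. The reformulation in [15] is
$$\underset{(x,y)\in X\times Y}{\text{minimize}}\ F(x,y)\quad\text{s.t.}\quad r_\nu(x,y)\le\varepsilon_\nu,\quad \nu=1,\dots,N.\tag{MFG$_\varepsilon$}$$

Write $J=(J_x,J_y)$ for the Jacobian of $G$, and $X_1$ for the set of points within distance one of $X$. Fix $L\ge1$. We assume A1 throughout, and A2 in Sections 4 and 5.

**A1** On $X_1\times Y$, both $\nabla F$ and $J$ are bounded by $L$ and $L$-Lipschitz.

**A2** Each $\theta_\nu(x,\bullet,y^{-\nu})$ is strongly convex with modulus $1/L$.

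**Definition 2.1** Let $\kappa\ge1$. An equilibrium $\bar y\in E(\bar x)$ is *$\kappa$-regular* if
$$\|y-y'\|\le\kappa\|\xi-\xi'\|$$
whenever $y\in E(\bar x,\xi)$, $y'\in E(\bar x,\xi')$, and $\|\xi\|,\|\xi'\|,\|y-\bar y\|,\|y'-\bar y\|\le1/\kappa$. It is *regular* if this holds for some $\kappa$.

By Proposition 2.3 below, nearby equilibria then exist as well, so this is strong regularity. It holds in strongly monotone games, and at every interior equilibrium with nonsingular $J_y$.

Norms are Euclidean or operator norms, and $B(z,\rho)$ is an open ball. The letters $c$ and $C$ denote small and large positive constants that may change between occurrences. Unless stated otherwise, these constants and those in $O(\cdot)$ depend only on $L$ and $\kappa$, and in Sections 4 and 5 also on $N$.

Let $P$ be the projection onto $Y$ and $Q=I-P$. The map $z\mapsto(Pz,Qz)$ is a bijection onto the graph of $N_Y$. Following [21], define
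$$H(x,z)=G(x,Pz)+Qz,\qquad T_M(z)=MPz+Qz\quad(M\in\mathbb R^{n\times n}).$$
Equilibria in $E(x,\xi)$ correspond to solutions of $H(x,z)=\xi$ through $y=Pz$ and $z=y+\xi-G(x,y)$.

The set $\mathcal D$ where $P$ is differentiable has full measure. Since $P$ is the nonexpansive gradient of a convex function, its Jacobian $A=A(z)$ is symmetric with $0\preceq A\preceq I$. When the inverse exists, we put
$$D_M(z)=A(MA+I-A)^{-1}.$$

A map $T$ is *$\alpha$-expanding* on a set if $\|Tz-Tz'\|\ge\alpha\|z-z'\|$ there. It is *expanding near* a point if this holds on some neighborhood for some $\alpha>0$. The next lemma is due to John [13].

**Lemma 2.2** *Let $T:B(z_0,\rho)\subset\mathbb R^n\to\mathbb R^n$ be $\ell$-Lipschitz, and $\alpha$-expanding on a neighborhood of each point. Then $T$ has a $(1/\alpha)$-Lipschitz right inverse $V$ on $B(Tz_0,\alpha\rho)$, and $V(Tz)=z$ whenever $\|z-z_0\|<\alpha\rho/\ell$.*

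**Proof.** By invariance of domain, $T$ is a local homeomorphism with $(1/\alpha)$-Lipschitz local inverses. A path from $Tz_0$ of length less than $\alpha\rho$ has a unique lift from $z_0$, because every partial lift has bounded length and stays in a compact subball. Lifting the radii defines $V$. Nearby radii are lifted through the same local inverses, so $V$ agrees locally with one of them and is $(1/\alpha)$-Lipschitz. For the last claim, the segment $[z_0,z]$ and its image under $V\circ T$ lift the same path. □

**Proposition 2.3** *Let $\bar x\in X$, $\bar y\in E(\bar x)$, $\bar z=\bar y-G(\bar x,\bar y)$ and $\bar M=J_y(\bar x,\bar y)$. Then $\bar y$ is regular if and only if $T_{\bar M}$ is expanding near $\bar z$. If $\bar y$ is $\kappa$-regular, there are $\alpha,\rho_0>0$, depending only on $L$ and $\kappa$, with the following properties.*

*(i) $H(x,\bullet)$ and $T_M$ are $\alpha$-expanding on $B(\bar z,\rho_0)$ whenever $\|x-\bar x\|,\|M-\bar M\|\le\rho_0$.*

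*(ii) For $\|x-\bar x\|,\|\xi\|\le c$, the equation $H(x,z)=\xi$ has exactly one solution $Z(x,\xi)$ in that ball. The map $Z$ is $C$-Lipschitz, and $PZ(x,0)$ is $C$-regular.*

*(iii) If $z=Z(x,\xi)\in\mathcal D$, then $\Phi(x,\xi)\triangleq F(x,PZ(x,\xi))$ is differentiable at $(x,\xi)$, and, with data evaluated at $(x,Pz)$,*
$$\nabla_x\Phi(x,\xi)=\nabla_xF-J_x^\top D_{J_y}(z)^\top\nabla_yF.\tag{1}$$

**Proof.** The map $H(\bar x,\bullet)$ is $(1+L)$-Lipschitz and vanishes at $\bar z$. Moreover, $z=H(\bar x,z)+Pz-G(\bar x,Pz)$. Hence $\kappa$-regularity makes it $c$-expanding on $B(\bar z,c)$. Conversely, expansion near $\bar z$ gives regularity, since $P$ is nonexpansive.

On $B(\bar z,\rho_0)$, the maps in (i) differ from $H(\bar x,\bullet)$ by maps with Lipschitz constant at most $(1+L)\rho_0$. This proves the equivalence and (i). Point (ii) follows from (i), Lemma 2.2 and the Lipschitz dependence of $H$ on $x$.

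For $z\in\mathcal D$, the map $H$ is differentiable at $(x,z)$, and its partial Jacobian $J_yA+I-A$ has an inverse bounded by $1/\alpha$. Since $Z$ is Lipschitz, implicit differentiation is valid and gives (1). □

For the matrices and points in (i), the same inverse bound gives
$$\|D_M(z)\|\le C,\qquad\|D_M(z)-D_{M'}(z)\|\le C\|M-M'\|.\tag{2}$$
Near $(\bar x,\bar y)$, the exact game consists in minimizing the Lipschitz function $\Phi_0=\Phi(\bullet,0)$ over $X$.

## 3 The transposed game

The *transposed game* at $(\bar x,\bar y)$ is the quadratic game whose equilibria solve
$$\xi\in G(\bar x,\bar y)+\bar M^\top(y-\bar y)+N_Y(y).\tag{3}$$
In this section, $Y$ may be any nonempty closed convex set.

For a symmetric $A$ with $0\preceq A\preceq I$, put $B=I+(M-I)A$ and $B_*=I+(M^\top-I)A$, and suppose that $B$ is invertible. We have $B_*^\top=I+A(M-I)$, so $B_*^\top A=AB$ and $(B_*^\top)^{-1}=I-AB^{-1}(M-I)$. Together with Sylvester's determinant identity, this gives
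$$\det B_*=\det B,\qquad\|B_*^{-1}\|\le1+\|M-I\|\|B^{-1}\|,\qquad AB_*^{-1}=(AB^{-1})^\top.\tag{4}$$

Thus the Jacobians of $T_{M^\top}$ have bounded inverses wherever those of $T_M$ do. This does not prove injectivity: the planar map that doubles the polar angle also has this property. We obtain injectivity from three lemmas. The first is a local form of Polyak's argument [19].

**Lemma 3.1** *Let $g\ge0$ have an $\ell$-Lipschitz gradient on $U=Y\cap B(\bar y,\rho)$, and suppose that, for some $a>0$,*
$$\operatorname{dist}(0,\nabla g(y)+N_Y(y))^2\ge a\,g(y)\qquad\forall y\in U.$$
*If $y_0\in Y\cap B(\bar y,\rho/2)$ and $g(y_0)\le c$, the iterates $y_{k+1}=P(y_k-\nabla g(y_k)/\ell)$ stay in $U$. They converge to a zero $y_\infty\in U$ of $g$, and*
$$\|y_k-y_\infty\|\le Cq^k\sqrt{g(y_0)}.$$
*Here $c$, $C$ and $q<1$ depend only on $\ell,a,\rho$.*

**Proof.** For $d=y_{k+1}-y_k$, the projection inequality gives $\nabla g(y_k)^\top d\le-\ell\|d\|^2$. As long as $y_k+td\in U$ and $0\le t\le1$,
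$$0\le g(y_k+td)\le g(y_k)-\tfrac\ell2t^2\|d\|^2.$$
Hence the whole step stays in $U$ if $\sqrt{2g(y_k)/\ell}<\rho-\|y_k-\bar y\|$, and its length is at most $\sqrt{2g(y_k)/\ell}$. Since $-\ell d-\nabla g(y_k)\in N_Y(y_{k+1})$,
$$a\,g(y_{k+1})\le4\ell^2\|d\|^2\le8\ell\,(g(y_k)-g(y_{k+1})).$$
Therefore $g(y_{k+1})\le q^2g(y_k)$ with $q^2=8\ell/(8\ell+a)$. For small $c$, the bounds on the step lengths sum to less than $\rho/4$, and the claims follow by induction. □

**Lemma 3.2** *Let $\mathcal G:Y\to\mathbb R^n$ be Lipschitz, let $\Sigma(\xi)=\{y\mid\xi\in\mathcal G(y)+N_Y(y)\}$, and let $\bar y\in\Sigma(0)$. Suppose that functions $g_\xi$, $\|\xi\|<\rho$, satisfy the hypotheses of Lemma 3.1 with common constants. Suppose also that their zeros in $U$ belong to $\Sigma(\xi)$, and that*
$$g_{\xi'}(y)\le\ell\|\xi-\xi'\|^2\qquad\forall y\in\Sigma(\xi)\cap U.\tag{5}$$
*Then $\|y-y'\|\le C\|\xi-\xi'\|$ for all $y\in\Sigma(\xi)$ and $y'\in\Sigma(\xi')$ within distance $c$ of $\bar y$, whenever $\|\xi\|,\|\xi'\|\le c$. The constants depend only on $\ell,a,\rho$.*

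**Proof.** Let $\pi_\xi(y_0)$ be the limit in Lemma 3.1. It is continuous in $y_0$, being a uniform limit of continuous maps, and it fixes the zeros of $g_\xi$.

Take $\rho'$ small, and suppose that $\Sigma(\xi)\cap B(\bar y,\rho')$ contains two distinct points. Both are zeros of $g_\xi$ by (5), so $g_\xi\le\ell\rho'^2/2$ on the segment between them. Thus $\pi_\xi$ maps that segment onto a connected subset of $\Sigma(\xi)\cap U$ containing both points. In particular, $\Sigma(\xi)\cap U$ is infinite.

The injection $y\mapsto y+\xi-\mathcal G(y)$ sends this set into the fiber over $\xi$ of the Lipschitz map $\mathcal G\circ P+Q$, restricted to a fixed bounded set. By the area formula [8], almost every such fiber is finite. Consequently, for almost every $\xi$, the set $\Sigma(\xi)\cap B(\bar y,\rho')$ has at most one point.

Now take $y,y',\xi,\xi'$ as in the statement, and choose $\xi''$ near $\xi'$ with this uniqueness property. By (5) and Lemma 3.1,
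$$\|\pi_{\xi''}(y)-y\|\le C\|\xi-\xi''\|,\qquad\|\pi_{\xi''}(y')-y'\|\le C\|\xi'-\xi''\|.$$
For small $c$, both limits lie in $\Sigma(\xi'')\cap B(\bar y,\rho')$, so they coincide. Letting $\xi''\to\xi'$ proves the claim. □

For a $C^1$ map $\mathcal G$ with Jacobian $\mathcal J$, consider Fukushima's gap function [10]
$$g(y)=\max_{w\in Y}\ \mathcal G(y)^\top(y-w)-\tfrac12\|y-w\|^2.$$
The maximizer is $w=Pz$ with $z=y-\mathcal G(y)$, and $\nabla g(y)=\mathcal J(y)^\top(y-w)-Qz$. For $y\in Y$, $m\in N_Y(y)$ and $z'=y+m$, we obtain
$$\nabla g(y)+m=T_{\mathcal J(y)^\top}(z')-T_{\mathcal J(y)^\top}(z).\tag{6}$$
Moreover, $g(y)=\frac12\|y-w\|^2+(Qz)^\top(w-y)$. Both $(Qz)^\top(w-y)$ and $m^\top(y-w)$ are nonnegative, so
$$\tfrac12\|y-w\|^2\le g(y)\le\tfrac12\|z'-z\|^2=\tfrac12\|\mathcal G(y)+m\|^2.\tag{7}$$

**Lemma 3.3** *Let $\mathcal J$ be bounded by $L$ and $L$-Lipschitz on $Y$, and let $\bar y=P\bar z$. Suppose that $T_{\mathcal J(y)^\top}$ is $\alpha$-expanding on $B(\bar z,\rho)$ for all $y\in Y\cap B(\bar y,\rho)$. If $\|\mathcal G(\bar y)+Q\bar z\|\le c$, then $g$ satisfies the hypotheses of Lemma 3.1 on $Y\cap B(\bar y,c)$. All constants depend only on $L,\alpha,\rho$.*

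**Proof.** On this set, $\|z-\bar z\|$ and $\|y-w\|$ are at most $(3+L)c$. The formula for $\nabla g$ then shows that it is Lipschitz. If $z'\in B(\bar z,\rho)$, identity (6) gives $\|\nabla g(y)+m\|\ge\alpha\|z'-z\|$. Otherwise $\|z'-z\|\ge\rho/2$ for small $c$, and
$$\|\nabla g(y)+m\|\ge\|z'-z\|-(1+L)\|y-w\|\ge\tfrac12\|z'-z\|.$$
In both cases, (7) completes the proof. □

**Theorem 3.4** *For every nonempty closed convex $Y$ and every matrix $M$, the map $T_M$ is expanding near $\bar z$ if and only if $T_{M^\top}$ is. If $\|M\|\le L$ and $T_M$ is $\alpha$-expanding on $B(\bar z,\rho)$, then $T_{M^\top}$ is $c$-expanding on $B(\bar z,c)$, where $c$ depends only on $L,\alpha,\rho$.*

**Proof.** By symmetry, it suffices to prove the second statement. Put $\mathcal G(y)=M^\top y-T_{M^\top}(\bar z)$, and let $g_\xi$ be the gap function of $\mathcal G-\xi$. Here $\mathcal J^\top=M$, so Lemma 3.3 applies for all small $\xi$. By (7), the zeros of $g_\xi$ lie in $\Sigma(\xi)$, and (5) holds.

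Every $z$ satisfies $Pz\in\Sigma(T_{M^\top}z-T_{M^\top}\bar z)$. Lemma 3.2 therefore yields
$$\|Pz-Pz'\|\le C\|T_{M^\top}z-T_{M^\top}z'\|\qquad\forall z,z'\in B(\bar z,c).$$
The claim follows from $z=T_{M^\top}z+(I-M^\top)Pz$. □

Problem (MFG$_\varepsilon$) has one multiplier per follower, and their ratios may be arbitrarily large. We therefore need a weighted statement whose constants do not depend on these ratios. For $\lambda\in\mathbb R^N$, write $\Lambda=\operatorname{diag}(\lambda_\nu I_{n_\nu})$.

**Proposition 3.5** *Let $Y=\prod_\nu Y_\nu$ and $\|M\|\le L$, and let $T_M$ be $\alpha$-expanding on $B(z_0,\rho)$. Given weights $\lambda_\nu\ge K>0$ and a point $z_1$, put*
$$u=\Lambda(Pz_1-Pz_0),\qquad v=\Lambda(Qz_1-Qz_0),\qquad b=M^\top u+v.$$
*If $\|u+v\|<cK\rho$, then $\|u+v\|\le C\|b\|$ and*
$$u\in\overline{\operatorname{conv}}\,\{D_M(z)^\top b\mid z\in B(z_0,\rho)\cap\mathcal D\}.$$
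*The constants depend only on $L$ and $\alpha$.*

**Proof.** The values of $N_Y$ are products of cones. Hence $\sigma=P+\Lambda Q$ is a bi-Lipschitz bijection with $P\circ\sigma=P$ and $Q\circ\sigma=\Lambda Q$. We have
$$T_{\Lambda M}\circ\sigma=\Lambda T_M,\qquad T_{(\Lambda M)^\top}\circ\sigma=M^\top\Lambda P+\Lambda Q.$$
By Theorem 3.4 applied to $\Lambda M$, the last map is expanding near every point of $B(z_0,\rho)$.

For $\|e\|<K\rho$, define
$$U(e)=\Lambda\big(P(z_0+\Lambda^{-1}e)-Pz_0\big),\qquad\Psi(e)=e+(M^\top-I)U(e).$$
The map $U$ is nonexpansive, block by block, so $\Psi$ is $(2+L)$-Lipschitz. By the first paragraph and invariance of domain, $\Psi$ is locally a bi-Lipschitz homeomorphism.

The Jacobian $A$ of $P$ is block diagonal and commutes with $\Lambda$. Thus, almost everywhere, $U$ has Jacobian $A$ and $\Psi$ has Jacobian $B_*$. By (4), $\|B_*^{-1}\|\le C$. Since $\Psi$ maps null sets to null sets, its local inverses have Jacobians bounded by $C$ almost everywhere. They are therefore $C$-Lipschitz on small balls, whatever the weights.

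Lemma 2.2 now gives a $C$-Lipschitz right inverse $V$ on a ball around $0$. Since $\Psi(0)=0$ and $\Psi(u+v)=b$, we have $V(0)=0$ and $V(b)=u+v$. This proves the bound.

Finally, $u=U(V(b))-U(V(0))$. By (4), the Lipschitz map $U\circ V$ has, almost everywhere, a Jacobian $AB_*^{-1}=D_M(z)^\top$ with $z\in B(z_0,\rho)\cap\mathcal D$. Integrate along almost every small translate of the segment $[0,b]$, and let the translation tend to zero. □

## 4 On constraint qualifications

Fix $x\in X_1$, $y\in Y$ and $\xi$. Let $w^\nu$ be the best response of follower $\nu$, and put
$$d=y-w,\qquad\zeta^\nu=\xi^\nu-G_\nu(x,w^\nu,y^{-\nu})\in N_{Y_\nu}(w^\nu),\qquad z_0=w+\zeta.$$
By A1 and A2,
$$\tfrac1{2L}\|d^\nu\|^2\le r_\nu+(\zeta^\nu)^\top d^\nu\le\tfrac L2\|d^\nu\|^2,\qquad(\zeta^\nu)^\top d^\nu\le0.\tag{8}$$
In particular, $\|d\|\le C\sqrt R$, and
$$z_0=y+\xi-G(x,y)+O(\sqrt R),\qquad H(x,z_0)=\xi+O(\sqrt R).\tag{9}$$
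Let $J_\nu$ be the Jacobian of $G_\nu$, and let $\iota_\nu$ insert a vector into the block $y^\nu$. Danskin's theorem and the symmetry of $\nabla^2\theta_\nu$ give
$$\nabla r_\nu=\int_0^1J_\nu(x,w^\nu+td^\nu,y^{-\nu})^\top d^\nu\,dt-\iota_\nu\zeta^\nu.\tag{10}$$

The next lemma puts combinations of these gradients into the form used in Proposition 3.5. Small multipliers are handled by an argument of Brøndsted-Rockafellar type [3].

**Lemma 4.1** *Let $\lambda\ge0$, $m\in N_Y(y)$, $K>0$ and $s=(\sum_\nu\lambda_\nu^2r_\nu)^{1/2}$. There are weights $\lambda'_\nu\ge K$ and a point $z_1$ such that $u=\Lambda'(Pz_1-Pz_0)$ and $v=\Lambda'(Qz_1-Qz_0)$ satisfy, with $J=J(x,y)$,*
$$\sum_\nu\lambda_\nu\nabla r_\nu+(0,m)=(J_x^\top u,\ J_y^\top u+v)+O\big((s+K)\sqrt R\big),\tag{11}$$
$$\|u\|\le C(s+K\sqrt R),\qquad s\le C(\|u+v\|+K\sqrt R).\tag{12}$$

**Proof.** Put $\tilde u=\Lambda d$ and $\tilde v=m-\Lambda\zeta$. By (8) and $m^\top\tilde u\ge0$,
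$$\|\tilde u\|^2\le2Ls^2,\qquad s^2\le\tilde u^\top\tilde v+\tfrac L2\|\tilde u\|^2.$$
By (10), identity (11) holds for $(\tilde u,\tilde v)$ with error $O(\|\tilde u\|\|d\|)=O(s\sqrt R)$.

Set $\lambda'_\nu=\max\{\lambda_\nu,K\}$ and $z_1=y+\tilde\zeta$, where
$$\tilde\zeta^\nu=\zeta^\nu+\tilde v^\nu/\lambda'_\nu=(1-\lambda_\nu/\lambda'_\nu)\zeta^\nu+m^\nu/\lambda'_\nu.$$
Write $\hat y=Pz_1$. The projection inequality and (8) give
$$\|\hat y^\nu-y^\nu\|^2\le(\tilde\zeta^\nu)^\top(\hat y^\nu-y^\nu)\le(1-\lambda_\nu/\lambda'_\nu)(\zeta^\nu)^\top(w^\nu-y^\nu)\le(1-\lambda_\nu/\lambda'_\nu)\,r_\nu.$$
Now $v-\tilde v=\Lambda'(y-\hat y)$ and $u-\tilde u=\Lambda'(\hat y-y)+(\Lambda'-\Lambda)d$. Both vanish in blocks with $\lambda_\nu\ge K$, and both are $O(K\sqrt R)$ in the others. Finally, $u^\top v\ge0$ by monotonicity of each $N_{Y_\nu}$, so $\|u\|,\|v\|\le\|u+v\|$. The claims follow. □

**Theorem 4.2** *Assume A1 and A2, and let $\bar x\in X$ and $\bar y\in E(\bar x)$. The following statements are equivalent.*

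*(i) $\bar y$ is regular.*

*(ii) $\bar y$ is a regular equilibrium of the transposed game (3).*

*(iii) There is $c>0$ such that*
$$\operatorname{dist}\Big(0,\sum_\nu\lambda_\nu\nabla_yr_\nu(x,y;\xi)+N_Y(y)\Big)^2\ge c\sum_\nu\lambda_\nu^2\,r_\nu(x,y;\xi)\tag{13}$$
*for all $\lambda\ge0$, whenever $y\in Y$ and $\|x-\bar x\|,\|y-\bar y\|,\|\xi\|,R(x,y;\xi)\le c$.*

*If $\bar y$ is $\kappa$-regular, the constant in (iii) depends only on $L,\kappa,N$.*

**Proof.** The equivalence of (i) and (ii) follows from Proposition 2.3 and Theorem 3.4.

Assume (i), and put $M=J_y(x,y)$. By (9) and Proposition 2.3, $T_M$ is $\alpha$-expanding on $B(z_0,\rho_0/2)$. There is nothing to prove if $s=0$, so by homogeneity let $s=1$. Take $m\in N_Y(y)$ and put $q=\sum_\nu\lambda_\nu\nabla_yr_\nu+m$. We may assume that $\|q\|\le1$.

As long as $K\sqrt R\le1$, relations (11) and (12) give $\|u+v\|\le C_0$, with $C_0$ independent of $K$. Fix a constant $K$ so large that Proposition 3.5 applies with $\rho=\rho_0/2$. Then
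$$1\le C\big(\|M^\top u+v\|+K\sqrt R\big)\le C\|q\|+C(1+K)\sqrt R.$$
For sufficiently small $R$, this bounds $\|q\|$ away from zero and proves (iii).

Assume (iii), and put $g_\xi=R(\bar x,\bullet;\xi)$. By continuity, $g_\xi(y)\le c$ for $(y,\xi)$ near $(\bar y,0)$. Best responses are Lipschitz by A1 and A2, so (10) shows that $\nabla g_\xi$ is uniformly Lipschitz there. Taking $\lambda=(1,\dots,1)$ in (13) gives the inequality in Lemma 3.1. The zeros of $g_\xi$ are equilibria, and A2 gives $g_{\xi'}(y)\le\frac L2\|\xi-\xi'\|^2$ on $E(\bar x,\xi)$. Lemma 3.2 yields (i). □

We record two consequences near a $\kappa$-regular equilibrium.

- The MFCQ holds for all small positive tolerances, whatever their ratios. Indeed, its failure would give $\lambda\ne0$, supported on active constraints, for which the left side of (13) vanishes. The same inequality bounds all KKT multipliers by $\sum_\nu\lambda_\nu^2\varepsilon_\nu\le C$.

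- For $x=\bar x$, $\xi=0$ and $\|y-\bar y\|,R\le c$, relation (9) and Proposition 2.3(i) give
$$\|z_0-\bar z\|+\|y-\bar y\|\le C\sqrt R.\tag{14}$$

## 5 The case of positive tolerances ($\varepsilon>0$)

At a regular equilibrium, consider the averages of exact implicit gradients over slightly tilted games:
$$\Gamma_\delta(x)=\overline{\operatorname{conv}}\,\{\nabla_x\Phi(x,\xi)\mid\|\xi\|\le\delta,\ Z(x,\xi)\in\mathcal D\}.$$

**Theorem 5.1** *Assume A1 and A2. Let $(x,y)\in X\times Y$, with $y$ within distance $c$ of a $\kappa$-regular $\bar y\in E(x)$. Let $0<\delta\le c$, $0\le\gamma\le1$ and $\sqrt{R(x,y)}\le c\delta$. If some $\lambda\ge0$ satisfies*
$$\operatorname{dist}\Big(0,\nabla F+\sum_\nu\lambda_\nu\nabla r_\nu+N_{X\times Y}(x,y)\Big)\le\gamma,\tag{15}$$
*then*
$$\operatorname{dist}(0,\Gamma_\delta(x)+N_X(x))\le C\big(\gamma+\delta+\sqrt R/\delta\big).$$

**Proof.** Write $\omega=\gamma+\delta+\sqrt R/\delta$ and $M=J_y(x,y)$. Let $m$ be the $y$-component of a normal vector attaining the distance in (15). By (13), $s\le C$.

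Put $\rho=\delta/(2+2L)$. By (14), $B(z_0,\rho)\subset B(\bar z,2\rho)$. On this ball, $T_M$ is $\alpha$-expanding and $\|H(x,z)\|\le\delta$.

Apply Lemma 4.1 with $K=C_1/\delta$. As before, $K\sqrt R\le1$ implies $\|u+v\|\le C_0$, independently of $C_1$. Choose $C_1$ so that Proposition 3.5 applies, and then choose $c$ so that $K\sqrt R\le1$. By (11) and (15),
$$b=M^\top u+v=-\nabla_yF+O(\omega),\qquad\operatorname{dist}(0,\nabla_xF+J_x^\top u+N_X(x))\le C\omega,$$
with data evaluated at $(x,y)$.

Let $z\in B(z_0,\rho)\cap\mathcal D$ and $\xi=H(x,z)$. Then $z=Z(x,\xi)$ and $\|Pz-y\|\le C\delta$. By (1) and (2),
$$\nabla_x\Phi(x,\xi)=\nabla_xF+J_x^\top D_M(z)^\top b+O(\omega).$$
By Proposition 3.5, $u$ lies in the closed convex hull of the vectors $D_M(z)^\top b$. Hence $\nabla_xF+J_x^\top u$ is within distance $C\omega$ of $\Gamma_\delta(x)$. □

Below, $\partial$ is the Clarke subdifferential and $\pi_x$ is the projection onto the $x$-component.

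**Corollary 5.2** *Assume A1 and A2. Suppose that KKT points of* (MFG$_{\varepsilon^j}$), *with $0<\varepsilon^j\to0$, converge to $(\bar x,\bar y)$, where $\bar y$ is regular. Then*
$$0\in\pi_x\partial\Phi(\bar x,0)+N_X(\bar x).$$
*If $J_x(\bar x,\bar y)$ has rank $n$, then also $0\in\partial\Phi_0(\bar x)+N_X(\bar x)$.*

**Proof.** By Proposition 2.3(ii), Theorem 5.1 applies for large $j$ with uniform constants. Take $\gamma=0$ and $\delta_j=(\sum_\nu\varepsilon^j_\nu)^{1/4}$. The first claim follows from boundedness, convexity and outer semicontinuity of $\partial\Phi$, and from outer semicontinuity of $N_X$.

Under the rank condition, the implicit function theorem gives, for $z$ near $\bar z$, a point $x'(z)$ with $H(x'(z),z)=0$ and $x'(z)\to\bar x$ as $z\to\bar z$. By (1) and (2), every generator of $\Gamma_{\delta_j}(x^j)$ is therefore uniformly close to a gradient of $\Phi_0$ near $\bar x$. □

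The rank condition holds, for example, when the leader has a linear incentive for each of the followers' variables.

We now turn to the exact version of [15, Algorithm 1], under the following additional assumption.

**A3** $F$ and all $\theta_\nu$ are jointly convex, and each $\nabla\theta_\nu$ is $L$-Lipschitz on $X_1\times Y$.

Write $a=(x,y)$. Starting from $y^0\in E(x^0)$, the method computes $a^{k+1}$ by solving
$$\begin{aligned}\underset{a\in X\times Y}{\text{minimize}}\quad&F(a)+\tfrac\tau2\|a-a^k\|^2\\ \text{s.t.}\quad&\theta_\nu(a)-\varphi_\nu(a^k)-\nabla\varphi_\nu(a^k)^\top(a-a^k)\le\varepsilon_\nu,\quad\nu=1,\dots,N.\end{aligned}\tag{16}$$

Some results also use a regular branch through the starting equilibrium. Other equilibria may exist.

**A4** There is a continuous $S:X\to Y$ such that $S(x)\in E(x)$ is $\kappa$-regular for all $x\in X$, and $y^0=S(x^0)$.

**Theorem 5.3** *Assume A1–A3, and let $0<\delta\le\gamma\le c$ and $\Delta\ge F(a^0)-\min_{X\times Y}F$. Set $\varepsilon_\nu=(\delta\gamma)^2$ and $\tau=1/(\delta\gamma)$. Stop when $\|a^{k+1}-a^k\|\le\delta\gamma^2$, and return $(x,y)=a^{k+1}$.*

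*(i) The method stops within $1+2\Delta\delta^{-1}\gamma^{-3}$ iterations.*

*(ii) If $y$ is within distance $c$ of a $\kappa$-regular $\bar y\in E(x)$, then*
$$\|y-\bar y\|\le C\delta\gamma,\qquad\operatorname{dist}(0,\Gamma_\delta(x)+N_X(x))\le C\gamma.$$

*(iii) Under A4, the conclusions of (ii) hold with $\bar y=S(x)$.*

**Proof.** Each $\varphi_\nu$ is convex. Thus the feasible set of (16) is convex, is contained in that of (MFG$_\varepsilon$), and contains $a^k$. Every nonterminal step decreases $F$ by at least $\tau(\delta\gamma^2)^2/2=\delta\gamma^3/2$. This proves (i).

For (ii), let $h=a^{k+1}-a^k$, and let $(\lambda_0,\lambda)\ne0$ be Fritz John multipliers of (16). Since best responses are Lipschitz, $\nabla\varphi_\nu$ is $C$-Lipschitz on $X\times Y$. Hence, at $a^{k+1}$,
$$0\in\lambda_0(\nabla F+\tau h)+\sum_\nu\lambda_\nu\big(\nabla r_\nu+O(\|h\|)\big)+N_{X\times Y}.$$
If $\lambda_\nu>0$, then $r_\nu\ge\varepsilon_\nu-C\|h\|^2\ge\varepsilon_\nu/2$. By (13),
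$$c\,\delta\gamma\|\lambda\|\le\lambda_0(L+\gamma)+C\delta\gamma^2\|\lambda\|.$$
For small $\gamma$, this gives $\delta\gamma\|\lambda\|\le C\lambda_0$. We may thus take $\lambda_0=1$, and (15) holds with residual $C\gamma$. Theorem 5.1 and (14) prove (ii).

For (iii), the polygonal path through the iterates is feasible for (MFG$_\varepsilon$). Along it, $\|y-S(x)\|$ is continuous and starts at zero. By (14), it cannot take values in $(C\delta\gamma,c]$, so it stays at most $C\delta\gamma$. □

Without the rank condition in Corollary 5.2, the tilts cannot be removed from these results.

**Example 5.4** Let $X=[-1,1]$, $Y_1=Y_2=[0,2]$, $\theta_\nu=\frac12(y^\nu-x)^2$ and $F=\frac x2-y^1+y^2$. The game is strongly monotone and $\Phi_0(x)=x/2$. For $\varepsilon_1=\varepsilon_2=t^2/2$ with small $t>0$, feasible points near $(t,2t,0)$ satisfy $y^1\le x+t$ and $y^2\ge\max\{0,x-t\}$. Therefore
$$F(x,y)\ge\tfrac12|x-t|-\tfrac32t,$$
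and $(t,2t,0)$ is a strict local minimizer. These minimizers tend to the origin, although $x=0$ is not stationary for $\Phi_0$.

## 6 The case of exact equilibria ($\varepsilon=0$)

We now use the transposed game directly, and assume only A1 and A4.

The local maps $Z$ of Proposition 2.3 agree for nearby base points $(\bar x,S(\bar x))$. Indeed, along the segment joining two such points, $S(x)-G(x,S(x))$ is a continuous solution of $H(x,z)=0$. By uniqueness in $B(\bar z,\rho_0)$, it remains equal to $Z(x,0)$. Thus $Z$ and $\Phi$ are defined and $C$-Lipschitz for $\operatorname{dist}(x,X),\|\xi\|\le c$.

Let $\partial_\delta\Phi_0(x)$ be the Goldstein subdifferential [11], namely the convex hull of the sets $\partial\Phi_0(x')$ with $\|x'-x\|\le\delta$. Define $N_X^\delta(x)$ in the same way from the cones $N_X(x')$, $x'\in X$.

An *oracle call* evaluates $G$ or $\nabla F$, multiplies a vector by $J$ or $J^\top$, or projects onto $X$ or $Y$.

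Given $x$ and a small $\rho>0$, we estimate a gradient as follows. All equations are solved locally, to accuracy $\rho^3$.

> **Algorithm 1: Transposed estimate**
>
> (S.0) Compute $\hat z\approx Z(x,0)$. Evaluate $M=J_y$, $J_x$, $\nabla_xF$ and $b=-\nabla_yF$ at $(x,P\hat z)$, accessing the matrices only through products.
>
> (S.1) Draw $\xi$ uniformly from $B(0,\rho)$, and compute $z_0\approx Z(x,\xi)$.
>
> (S.2) Compute an approximate solution $z_1$ of $T_{M^\top}(z)=T_{M^\top}(z_0)+\rho^2b$.
>
> Return $g=\nabla_xF+\rho^{-2}J_x^\top(Pz_1-Pz_0)$.

The projection need not be close to linear at scale $\rho^2$. The estimate is nevertheless almost unbiased, because passing to the transposed game almost preserves volume.

**Proposition 6.1** *Let $\operatorname{dist}(x,X),\rho\le c$, and suppose that a point within distance $c$ of $Z(x,0)$ is known. Algorithm 1 can be carried out with $O(\log(1/\rho))$ oracle calls. For a constant $C_g$,*
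$$\|g\|\le C_g,\qquad\|\mathbb Eg-\mathbb E\nabla_x\Phi(x,\xi)\|\le Cn\rho.$$

**Proof.** Each equation has the form $\mathcal G(Pz)+Qz=0$. For (S.0) and (S.1), the hypotheses of Lemma 3.3 follow from Proposition 2.3 and Theorem 3.4. For (S.2), they follow from Proposition 2.3, and Theorem 3.4 gives local uniqueness. By (7), the gap function is small at the projection of the known point. Lemma 3.1 then gives linear convergence of $y_k-\mathcal G(y_k)$ to the required solution.

By Theorem 3.4 and Lemma 2.2, $T_{M^\top}$ has a $C$-Lipschitz local inverse $V$ on a ball of radius $c$. Replacing $z_0$ and $z_1$ by exact solutions therefore changes $g$ by $O(\rho)$. After this replacement,
$$u\triangleq\frac{Pz_1-Pz_0}{\rho^2}=\frac{PV(\eta+\rho^2b)-PV(\eta)}{\rho^2},\qquad\eta=\psi(\xi)\triangleq T_{M^\top}(Z(x,\xi)).$$
In particular, $\|g\|\le C_g$. Put $\chi(\eta)=D_M(V(\eta))^\top b$, which is defined almost everywhere and bounded by $C$. By (4), for almost every $\eta$,
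$$u=\int_0^1\chi(\eta+t\rho^2b)\,dt.$$

The map $\psi$ is bi-Lipschitz with constant $C$. Since $J_y(x,PZ(x,\xi))=M+O(\rho)$, identity (4) gives, almost everywhere,
$$|\det\psi'(\xi)|=\left|\frac{\det(MA+I-A)}{\det(J_yA+I-A)}\right|\in[e^{-Cn\rho},e^{Cn\rho}].$$
Let $\mathsf v$ be the volume of $B(0,\rho)$. The density of $\eta$ is thus at least $e^{-Cn\rho}/\mathsf v$ on $\Omega=\psi(B(0,\rho))$.

By Lemma 2.2, $\Omega$ contains all points within distance $L\rho^2$ of $\Omega'=\psi(B(0,\rho-C\rho^2))$. Hence the densities of both $\eta$ and $\eta+t\rho^2b$ are at least $e^{-Cn\rho}/\mathsf v$ on $\Omega'$. This set has volume at least $e^{-Cn\rho}(1-C\rho)^n\mathsf v$. The total variation distance between the two laws is therefore at most
$$1-e^{-2Cn\rho}(1-C\rho)^n=O(n\rho).$$
It follows that $\mathbb Eu=\mathbb E\,D_M(Z(x,\xi))^\top b+O(n\rho)$. Since $Z(x,\xi)\in\mathcal D$ almost surely, (1) and (2) complete the proof. □

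The outer iteration is a projected version of the online-to-nonconvex scheme of Cutkosky, Mehta and Orabona [6].

> **Algorithm 2: Randomized descent**
>
> **Data:** $x^0$, $y^0$, $\delta$, $\rho$, and positive integers $T$, $K$.
>
> (S.0) Set $h=\delta/(4T)$, $\sigma=h/(C_g\sqrt T)$ and $x_0=x_1=x^0$.
>
> **for** $k=1,\dots,KT$ **do**
>
> (S.1) Put $d_k=x_k-x_{k-1}$. Independently draw $a_k$ uniformly from $[x_{k-1},x_k]$ and $e_k$ uniformly from $B(0,\delta/2)$. Compute $g_k$ by Algorithm 1 at $a_k+e_k$.
>
> (S.2) Let $\hat d_k$ be the projection of $d_k$ onto the closed ball of radius $h$ around $0$. Set $x_{k+1}=P_X(x_k+\hat d_k-\sigma g_k)$.
>
> **end**
>
> Return $\hat x=x_{jT+1}$, with $j$ uniform in $\{0,\dots,K-1\}$.

**Theorem 6.2** *Assume A1 and A4. Let $0<\delta,\gamma\le c$ and $\Delta\ge\max\{1,\Phi_0(x^0)-\min_X\Phi_0\}$. With*
$$T=\lceil C\gamma^{-2}\rceil,\qquad K=\lceil C\Delta/(\delta\gamma)\rceil,\qquad\rho=c\,\delta\gamma/(p+n),$$
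*Algorithm 2 returns $\hat x\in X$ such that*
$$\mathbb E\operatorname{dist}\big(0,\partial_\delta\Phi_0(\hat x)+N_X^\delta(\hat x)\big)\le\gamma.$$
*It uses at most*
$$\frac{C\Delta}{\delta\gamma^3}\log\frac{p+n}{\delta\gamma}$$
*oracle calls. The constants depend only on $L$ and $\kappa$.*

**Proof.** We have $\|d_k\|\le h+\sigma C_g\le2h$ and $\|d_k-\hat d_k\|\le\sigma C_g$. Consecutive query points are within distance $2\delta$. Each call to Algorithm 1 can therefore start from the previous $\hat z$, and the first from $y^0-G(x^0,y^0)$. Proposition 6.1 gives the count of oracle calls.

Let $f(x)=\mathbb E\Phi_0(x+e)$, with $e$ uniform in $B(0,\delta/2)$. Then $f$ is $C^1$ near $X$ and $\nabla f(x)\in\partial_{\delta/2}\Phi_0(x)$. The function $\mathbb E_\xi\Phi(\bullet,\xi)-\Phi_0$ is bounded by $C\rho$. By the divergence theorem, the average of its gradient over a ball of radius $\delta/2$ has norm at most $Cp\rho/\delta$. Hence, given the past and $a_k$, the mean of $g_k$ is within
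$$\beta=C(p+n)\rho/\delta$$
of $\nabla f(a_k)$.

Write $d_{k+1}=\hat d_k-\sigma(g_k+m_k)$ with $m_k\in N_X(x_{k+1})$, so that $m_k^\top d_{k+1}\ge0$. For $\|u\|\le h$,
$$2\sigma(g_k+m_k)^\top(d_{k+1}-u)=\|\hat d_k-u\|^2-\|d_{k+1}-u\|^2-\|\hat d_k-d_{k+1}\|^2.$$
We also have $\|\hat d_k-u\|\le\|d_k-u\|$ and
$$g_k^\top(d_k-d_{k+1})\le\tfrac32\sigma C_g^2+\tfrac1{2\sigma}\|\hat d_k-d_{k+1}\|^2.$$
Combining these relations gives
$$g_k^\top d_k\le(g_k+m_k)^\top u+\frac{\|d_k-u\|^2-\|d_{k+1}-u\|^2}{2\sigma}+\tfrac32\sigma C_g^2.$$
Sum over the block $jT<k\le(j+1)T$ and minimize over $u$:
$$\sum_kg_k^\top d_k\le-h\Big\|\sum_k(g_k+m_k)\Big\|+6hC_g\sqrt T.\tag{17}$$

All points $a_k$ and $x_{k+1}$ in this block lie within distance $\delta/2$ of $x_{jT+1}$. Thus the residual $\omega_j=\operatorname{dist}(0,\partial_\delta\Phi_0(x_{jT+1})+N_X^\delta(x_{jT+1}))$ satisfies
$$T\omega_j\le\Big\|\sum_k(\nabla f(a_k)+m_k)\Big\|.$$
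The bias bound and orthogonality of martingale differences give
$$\mathbb E\Big\|\sum_k(g_k-\nabla f(a_k))\Big\|\le T\beta+C_g\sqrt T.$$
Since $a_k$ is uniform on its segment, we also have
$$\mathbb E[f(x_k)-f(x_{k-1})]\le\mathbb E\,g_k^\top d_k+2h\beta.$$
Insert these estimates into (17) and sum over the blocks. Using $hT=\delta/4$ and $f(x^0)-\min_Xf\le\Delta+C\delta$, we obtain
$$\frac1K\sum_{j=0}^{K-1}\mathbb E\,\omega_j\le\frac{4(\Delta+C\delta)}{\delta K}+\frac{7C_g}{\sqrt T}+3\beta\le\gamma.\qquad\square$$

We close with two remarks.

- No derivative of a projection and no lower-level multiplier is evaluated. The proof does not use the division into followers either, so it applies to any variational inequality satisfying A1 and A4.

- If $E(x^0,\xi)$ is single-valued and $\kappa$-Lipschitz for all $\xi$, the starting equilibrium can be computed as well. Any $y\in Y$ is an equilibrium for the tilt $\xi=G(x^0,y)$. Move this tilt to zero in steps of length $c$, and correct after each step by Lemmas 3.1 and 3.3. Accuracy $\rho$ then costs $O(1+\|\xi\|+\log(1/\rho))$ calls, with no monotonicity assumption.

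## 7 Conclusions

Strong regularity over arbitrary closed convex sets is invariant under transposition. For smooth, strongly convex followers, this identifies strong regularity as the exact condition for a stable, quantitative MFCQ of the value function constraints. It also relates the KKT points of the relaxed problem to sensitivities of the exact game. Along a uniformly regular branch, the leader can reach Goldstein stationarity from one equilibrium, with a number of oracle calls that grows only logarithmically with the dimension. Irregular equilibria, such as points where branches meet, are not covered by the stationarity and complexity guarantees.
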